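\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\HH}{\mathcal{H}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\den}{den}

\begin{document}

\title[Recovering the AWT magnitude from its phase]{On Recovering the Magnitude of the Analytic Wavelet Transform from Its Phase under Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For stationary Gaussian noise, the magnitude of the analytic wavelet transform (AWT) at one point is known to be independent of the phase at any other point. We ask how much the phase field as a whole reveals about the magnitude, when the wavelet, the noise spectrum and the deterministic signal are known. At any finite set of points with invertible noise covariance, we show that the conditional covariance matrix of the log-magnitudes given the phases is at most the identity. Consequently, if the filtered noise spectrum has infinite support, the phase at one scale on an arbitrarily short time interval determines the magnitude on that interval almost surely, with no unknown constant factor. For pure noise whose filtered spectrum also has finite moments, the squared magnitude given $n$ phase derivatives is an explicit multiple of a $\chi^2_{n+2}$ variable. Finally, for pure noise with bounded spectral density, a unimodal wavelet and a nondegenerate sampling grid, we identify exactly which sampled magnitudes are determined by the sampled phases. For Morse wavelets and noise filling a frequency band, the threshold is the Nyquist rate.
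\end{abstract}

\maketitle

\section{Introduction}

The analytic wavelet transform (AWT) turns a real signal $Y$ into a complex function $W_Y(t,s)$ of time and scale \cite{LO}. Its magnitude $|W_Y|$ and its phase $\Theta_Y=\arg W_Y$ are usually treated as separate sources of information. The scattering transform keeps the former \cite{Mallat}, synchrosqueezing differentiates the latter \cite{DLW}, and phase-amplitude coupling indices measure the dependence between the two \cite{Tort}. To interpret such quantities, one needs to know how the two fields are related when $Y=f+\Phi$, where $f$ is deterministic and $\Phi$ is stationary Gaussian noise.

Liu, Sheu and Wu \cite{LSW} studied both fields in this model. They proved that, for $f=0$, the magnitude at one point is independent of the phase at any other point \cite[Corollary 7]{LSW}. They noted that this does not give joint independence. This suggests the following question: \emph{how much of the magnitude is still random once many phases have been observed?}

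Some related facts are known. For Klauder wavelets, the Cauchy--Riemann equations give the gradient of $\log|W_Y|$ from the time and scale derivatives of the phase. These are the only analytic wavelets whose transform is holomorphic up to a weight and a linear change of variables \cite[Theorems 2 and 3]{HKPA}. In finite dimensions, reconstruction from phases goes back to Hayes, Lim and Oppenheim \cite{HLO}. Chen and Ng \cite{CN} showed that $2m-1$ generic phase measurements determine almost every vector in $\C^m$ up to a positive factor. Draisma et al.\ \cite{DEPRY} computed the dimension of the amoeba of a linear space, which is the generic rank of the phase map for an arbitrary finite system of measurements. Two probabilistic results have a similar flavor: the modulus of planar Brownian motion can be read from the quadratic variation of its argument \cite[Chapter V]{RY}, and the zeros of the planar Gaussian analytic function determine its modulus \cite{GP}. These results depend on holomorphy, finite dimension or Brownian roughness, which a general AWT lacks. The opposite problem of recovering the phase from the magnitude \cite{MW} is not considered here.

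In this work, we answer the question in four steps.
First, at any $n$ points with invertible noise covariance, the conditional covariance matrix of the log-magnitudes given the phases is at most the identity. The bound does not involve the wavelet, the spectrum, the signal or the points.
Second, we deduce that the phase at a single scale, on an arbitrarily short interval, determines the magnitude on that interval. The only condition is that the filtered noise spectrum has infinite support, and for $f=0$ this condition is necessary. Thus, for pure noise, the magnitude is independent of each phase value and yet is a function of the phase field.
Third, for pure noise whose filtered spectrum also has finite moments, we find the exact conditional law of the magnitude given $n$ derivatives of the phase. This gives an explicit reconstruction formula.
Finally, we consider phases sampled on a grid. For pure noise, under boundedness and nondegeneracy conditions, we give a necessary and sufficient condition for a sampled magnitude to be determined. It allows any finite number of scales and arbitrary measurable frequency bands, and it covers the critical sampling rate.

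Section \ref{sec:prelim} fixes the model. Section \ref{sec:main} states the results in four subsections, one for each step above. Section \ref{sec:conclusion} concludes, and the proofs are collected in Section \ref{sec:proof}.

\section{Preliminary}\label{sec:prelim}

Write $\widehat\psi(\lambda)=\int e^{-it\lambda}\psi(t)dt$. The following two assumptions are in force throughout.

\begin{Assumption}\label{as:wavelet}
The wavelet $\psi\in L^1(\R)\cap L^2(\R)$ is analytic, that is, $\widehat\psi(\lambda)=0$ for $\lambda\le 0$.
\end{Assumption}

The AWT of a bounded or square-integrable real function $f$ is the continuous function
\[
W_f(t,s)=\int_\R f(\tau)\frac1{\sqrt s}\overline{\psi\Big(\frac{\tau-t}{s}\Big)}d\tau,\qquad t\in\R,\ s>0.
\]

\begin{Assumption}\label{as:noise}
We have $Y=f+\Phi$, with $f$ as above. The noise $\Phi$ is a centered real stationary Gaussian process with spectral measure $F$. Either $F$ is finite, or $F$ has a bounded density and $\Phi$ is understood as a generalized process, such as white noise.
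\end{Assumption}

If $Z_F$ is the Gaussian random spectral measure of $\Phi$, then $W_Y=W_f+W_\Phi$ with
\begin{equation}\label{eq:spectral}
W_\Phi(t,s)=\sqrt s\int_0^\infty e^{it\lambda}\,\overline{\widehat\psi(s\lambda)}\,Z_F(d\lambda).
\end{equation}
This field is continuous in mean square. Integrals against $Z_F$ over positive frequencies have zero pseudo-covariance, so $W_\Phi$ is a circularly symmetric complex Gaussian field \cite[Lemma 1]{LSW}. The \emph{filtered spectrum} and the noise power at scale $s$ are
\[
\mu_s(d\lambda)=s|\widehat\psi(s\lambda)|^2F(d\lambda),\qquad \sigma_s^2=\mu_s(\R)=\E|W_\Phi(t,s)|^2.
\]

For points $x_j=(t_j,s_j)$, $1\le j\le n$, let $\mathbf W_Y=(W_Y(x_j))_j$, and define $\mathbf W_f$ and $\mathbf\Theta_Y$ in the same way. Let $\Gamma_{jk}=\E[W_\Phi(x_j)\overline{W_\Phi(x_k)}]$. If $\Gamma$ is invertible, the density of $\mathbf W_Y$ is proportional to $\exp(-(\mathbf w-\mathbf W_f)^*\Gamma^{-1}(\mathbf w-\mathbf W_f))$. Put $\mathbf w=Dr$ with $D=\diag(e^{i\theta_j})$ and $r\in(0,\infty)^n$. The Jacobian is $\prod_jr_j$. Hence the conditional density of $|\mathbf W_Y|$ given $\mathbf\Theta_Y=\theta$ is
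\begin{equation}\label{eq:cond}
p(r\mid\theta)\ \propto\ \Big(\prod_{j=1}^n r_j\Big)\exp\big(-r^\top Mr+2\mathbf b^\top r\big),
\end{equation}
where $M=\Re(D^*\Gamma^{-1}D)$ is positive definite and $\mathbf b=\Re(D^*\Gamma^{-1}\mathbf W_f)$.

\begin{Definition}
A random variable is \emph{determined} by a family of random variables if it is almost surely equal to a measurable function of that family. The function may depend on $\psi$, $F$ and $f$.
\end{Definition}

\begin{Remark}\label{rem:CM}
Say that $f$ has \emph{finite relative energy} if $f(t)=\int e^{it\lambda}g(\lambda)F(d\lambda)$ for some $g\in L^2(F)$. For white noise, this means $f\in L^2(\R)$. By the Cameron--Martin theorem \cite[Section 2.4]{Bog}, the laws of $W_Y$ and $W_\Phi$ then have the same null sets. So the same quantities are determined as in the null case $f=0$, and by the same functions. Such an $f$ need not be known.
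\end{Remark}

\section{Main results}\label{sec:main}

\subsection{Conditional covariance of AWT magnitudes}

We write $A\preceq B$ if $B-A$ is positive semidefinite. Magnitudes and logarithms of vectors are taken componentwise.

\begin{Proposition}\label{prop:cov}
Suppose that $\Gamma$ is invertible. Then, almost surely,
\begin{equation}\label{eq:cov}
\Cov\big(\log|\mathbf W_Y|\ \big|\ \mathbf\Theta_Y\big)\preceq I_n
\qquad\text{and}\qquad
\Cov\big(|\mathbf W_Y|\ \big|\ \mathbf\Theta_Y\big)\preceq \tfrac12M^{-1}.
\end{equation}
In particular,
\begin{equation}\label{eq:mean}
\Var\Big(\frac1n\sum_{j=1}^n\log|W_Y(x_j)|\ \Big|\ \mathbf\Theta_Y\Big)\le\frac1n.
\end{equation}
If $f=0$, the left side of \eqref{eq:mean} is at least $1/(4n)$.
\end{Proposition}

The proof is given in Section \ref{pf:cov}. When the points are close together, the $n$ log-magnitudes are nearly equal, and averaging them does not reduce the unconditional variance. Given the phases, however, their average is as concentrated as an average of $n$ independent variables.

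\subsection{Local determination of AWT magnitude}

\begin{Proposition}\label{prop:local}
(a) Let $x_j\to x_0=(t_0,s_0)$ with $\sigma_{s_0}>0$. If the variables $W_\Phi(x_j)$ span an infinite-dimensional space, then $|W_Y(x_0)|$ is determined by $\{\Theta_Y(x_j)\}_{j\ge1}$.

(b) If $\mu_s$ has infinite support, then for every open interval $I$ and every $t_0\in I$, the coefficient $W_Y(t_0,s)$ is determined by $\{\Theta_Y(t,s)\}_{t\in I}$.

(c) If $f=0$ and $\mu_s\ne0$ has finite support, then $|W_Y(t_0,s)|$ is not determined by $\{\Theta_Y(t,s)\}_{t\in\R}$ for any $t_0$.
\end{Proposition}

The proof is given in Section \ref{pf:local}. The hypothesis of (b) holds whenever $F$ has no atoms and $\sigma_s>0$. Although $W_\Phi$ and $2W_\Phi$ have the same phase, there is no contradiction. Their laws are mutually singular, and the reconstruction uses the known noise level.

Proposition \ref{prop:local} also describes the dependence between the phase at one scale and the magnitude at another, which is the setting of phase-amplitude coupling discussed in \cite[Section 3.3]{LSW}.

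\begin{Corollary}\label{cor:PAC}
Suppose that $\mu_{s_1}$ has infinite support.

(a) Let $\sigma_{s_2}>0$, let $\mathcal F$ be the $\sigma$-field generated by $\{\Theta_Y(t,s_1)\}_{t\in\R}$, and put
\[
\alpha=\sigma_{s_2}^{-2}\,\mu_{s_2}\big(\{\lambda:\widehat\psi(s_1\lambda)\ne0\}\big).
\]
Then $|W_Y(t_0,s_2)|$ is independent of $\mathcal F$ if and only if $\alpha=0$, and it is determined by $\mathcal F$ if and only if $\alpha=1$. If $f=0$, then
\[
\Var\big(\E[\,|W_Y(t_0,s_2)|^2\mid\mathcal F]\big)=\alpha^2\Var\big(|W_Y(t_0,s_2)|^2\big).
\]

(b) Suppose that $\widehat\psi$ has no zero in $(0,\infty)$ and that $\int e^{\varepsilon\lambda}\mu_{s_1}(d\lambda)<\infty$ for some $\varepsilon>0$. Then the phase at scale $s_1$ on any nonempty open interval determines $W_Y(t,s)$ for every $t$ and every $s$.
\end{Corollary}

The proof is given in Section \ref{pf:PAC}.

\begin{Example}
The generalized Morse wavelets \cite{LO} are given, up to a constant, by
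\begin{equation}\label{eq:Morse}
\widehat\psi(\lambda)=\lambda^{\beta_1}e^{-\lambda^{\beta_2}}1_{(0,\infty)}(\lambda),\qquad\beta_1\ge1,\ \beta_2>0.
\end{equation}
If $F$ has infinite support, then $\alpha=1$ for every pair of scales, however far apart. If also $\beta_2\ge1$, part (b) applies.
\end{Example}

\subsection{Distribution of AWT magnitude given phase derivatives}

Fix $(t,s)$, and suppose that $\mu_s$ has infinite support and finite moments $m_k=\int\lambda^k\mu_s(d\lambda)$ of all orders. Then $W_\Phi(\cdot,s)$ has a smooth version, and $u=e^{i\Theta_\Phi(\cdot,s)}$ is almost surely smooth near $t$. Define matrices indexed by $0\le j,k\le n$ by
\[
\Gamma^{(n)}_{jk}=i^{\,j-k}m_{j+k},\qquad
B_{jk}=\binom jk u^{(j-k)}(t)\ \text{ for }k\le j,\qquad B_{jk}=0\ \text{ for }k>j.
\]
The matrix $\Gamma^{(n)}$ is positive definite because no nonzero polynomial vanishes on the support of $\mu_s$. Put
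\[
v_n=\Big(\big[\Re\big(B^*(\Gamma^{(n)})^{-1}B\big)\big]^{-1}\Big)_{00}.
\]
This is a function of the first $n$ time derivatives of the phase at $(t,s)$.

\begin{Proposition}\label{prop:jet}
Let $f=0$, and let $\mu_s$ have infinite support and finite moments of all orders. For every $n\ge0$, the variable $2|W_\Phi(t,s)|^2/v_n$ has the $\chi^2_{n+2}$ distribution and is independent of $(\partial_t^k\Theta_\Phi(t,s))_{0\le k\le n}$. Moreover,
\begin{equation}\label{eq:formula}
|W_\Phi(t,s)|^2=\lim_{n\to\infty}\frac{n+2}{2}\,v_n\qquad\text{almost surely.}
\end{equation}
\end{Proposition}

The proof is given in Section \ref{pf:jet}. The case $n=0$ is the Rayleigh law. For $n=1$,
\[
v_1=m_0\Big(1+\frac{(m_0\,\partial_t\Theta_\Phi-m_1)^2}{m_0m_2-m_1^2}\Big)^{-1},
\]
which agrees with Rice's joint law of envelope and instantaneous frequency \cite{Rice48}. The change of variables in the proof is the one Rice used for $n\le2$ \cite{Rice45,Rice48}.

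Each further derivative adds exactly one degree of freedom. The ratio of $|W_\Phi|^2$ to the $n$th estimate in \eqref{eq:formula} therefore has mean $1$ and variance $2/(n+2)$, whatever the wavelet and the spectrum. By Remark \ref{rem:CM}, formula \eqref{eq:formula} applied to $\Theta_Y$ returns $|W_Y(t,s)|^2$ for any unknown $f$ of finite relative energy.

\subsection{Determination from the sampled AWT phase}

Fix a time step $\Delta>0$ and distinct scales $s_1,\dots,s_d$. The \emph{grid} consists of the points $(k\Delta,s_\ell)$ with $k\in\Z$ and $1\le\ell\le d$. It has no accumulation point, so Proposition \ref{prop:local} does not apply.

\begin{Assumption}\label{as:grid}
(i) The measure $F$ has a bounded density $\varphi$, and $|\widehat\psi|$ is unimodal.
(ii) The covariance matrix of $W_\Phi$ at any finite set of distinct grid points is invertible.
\end{Assumption}

Put $\omega=2\pi/\Delta$ and $g_\ell(\lambda)=\sqrt{s_\ell\varphi(\lambda)}\,\overline{\widehat\psi(s_\ell\lambda)}$. The sampled field has the spectral matrix
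\[
G_{\ell\ell'}(\lambda)=\sum_{m\in\Z}g_\ell(\lambda+m\omega)\overline{g_{\ell'}(\lambda+m\omega)},\qquad 0\le\lambda<\omega.
\]
For $P\subset\{1,\dots,d\}$, let $G_P$ be the principal submatrix indexed by $P$, and define
\[
\rho(P)=\frac1\omega\int_0^\omega\rank G_P(\lambda)\,d\lambda,\qquad\rho(\emptyset)=0.
\]
The scales in $P$ carry $2\rho(P)$ real degrees of freedom per time step (compare \cite{GK}), and they supply $|P|$ phases per time step.

\begin{Proposition}\label{prop:grid}
Suppose that Assumption \ref{as:grid} holds, and that $f$ is zero or has finite relative energy. The function
\[
P\longmapsto 2\rho(P)-|P|
\]
has a minimizer $P^*$ that contains every other minimizer. The magnitude $|W_Y(k\Delta,s_\ell)|$ is determined by the phases on the grid if and only if $\ell\in P^*$. In particular, all grid magnitudes are determined if and only if
\[
2\big(\rho(\{1,\dots,d\})-\rho(P)\big)\le d-|P|\qquad\text{for every }P\subset\{1,\dots,d\}.
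\]
\end{Proposition}

The proof is given in Section \ref{pf:grid}. Its central step shows that the linearized phase map has rank $\min_P\,(2\rho(P)+d-|P|)$ per time step. This has the form of the matroid union formula \cite[Chapter 11]{Oxley}, and it is a stationary counterpart of \cite[Theorem 1.3.1]{DEPRY}.

\begin{Corollary}\label{cor:Nyquist}
Suppose that Assumption \ref{as:grid}(i) holds, and that $f$ is zero or has finite relative energy.

(a) Let $d=1$ and $\sigma_{s_1}>0$. The grid phases determine the grid magnitudes if and only if the set $\{g_1\neq0\}$, reduced modulo $2\pi/\Delta$, has Lebesgue measure at most $\pi/\Delta$.

(b) Let $\psi$ be a Morse wavelet \eqref{eq:Morse}. Suppose that $\{\lambda>0:\varphi(\lambda)>0\}$ is an interval of length $\Omega\in(0,\infty]$. If
\[
\frac d\Delta\ \ge\ \frac\Omega\pi,
\]
then the grid phases determine $W_Y(t,s)$ for every $(t,s)$. Otherwise they determine none of the grid magnitudes.
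\end{Corollary}

The proof is given in Section \ref{pf:Nyquist}. In (b), $d/\Delta$ is the number of phases observed per unit time, and $\Omega/\pi$ is the Nyquist--Landau rate of the real noise. So, for exact recovery, one phase sample is worth one ordinary real sample, wherever the scales are placed.

\section{Conclusion}\label{sec:conclusion}

For Gaussian noise, the independence of AWT magnitude and phase at pairs of points gives way to complete dependence of the fields. If the filtered spectrum has infinite support, the magnitude is a local function of the phase. On a grid satisfying Assumption \ref{as:grid}, the ranks of the spectral matrix decide which magnitudes of the noise are determined. In particular, Gaussian noise does not in general satisfy the hypothesis that phase and amplitude are independent when the two bands overlap.

These results concern exact phases and a known spectrum. The matrices that we invert can be badly conditioned, and we make no claim of stability under quantization of the phase or misspecification of $F$.

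\section{Proofs}\label{sec:proof}

\subsection{Proof of Proposition \ref{prop:cov}}\label{pf:cov}

We use the following result.

\smallskip
\noindent{\bf Brascamp--Lieb inequality} (\cite[Theorem 4.1]{BL}; see \cite[Section 2]{BoLe} for convex domains).
{\it Let $e^{-V}$ be a probability density on an open convex subset of $\R^n$, with $V\in C^2$ and $\nabla^2V$ positive definite. Then every $C^1$ function $g$ with finite variance satisfies $\Var(g)\le\E[\nabla g^\top(\nabla^2V)^{-1}\nabla g]$.}
\smallskip

For the density \eqref{eq:cond} on $(0,\infty)^n$, we have
\[
\nabla^2V=2M+\diag(r_j^{-2}).
\]
Hence $(\nabla^2V)^{-1}\preceq\diag(r_j^2)$ and $(\nabla^2V)^{-1}\preceq\frac12M^{-1}$. Let $c\in\R^n$. The first bound with $g=\sum_jc_j\log r_j$ gives $\Var(g)\le|c|^2$. The second with $g=c^\top r$ gives $\Var(g)\le\frac12c^\top M^{-1}c$. This proves \eqref{eq:cov}, and $c_j=1/n$ gives \eqref{eq:mean}.

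If $f=0$, then $\mathbf b=0$. Put $Q=r^\top Mr$. By the homogeneity of $\prod_jr_j$, under \eqref{eq:cond} the variable $Q$ has the Gamma distribution with shape $n$ and is independent of $r/\sqrt Q$. The variance in \eqref{eq:mean} is therefore at least
\[
\Var\big(\tfrac12\log Q\big)=\frac14\sum_{k\ge n}k^{-2}\ge\frac1{4n}.
\]
\qed

\subsection{Proof of Proposition \ref{prop:local}}\label{pf:local}

(a) Passing to a subsequence, we may assume that the $W_\Phi(x_j)$, $j\geq1$, are linearly independent over $\C$. All their finite covariance matrices are then invertible.

Put $L_j=\log|W_Y(x_j)|$. Since $W_Y(x_j)\to W_Y(x_0)$ in $L^2$ and $W_Y(x_0)\ne0$ almost surely, $L_j\to L_0$ in probability. The variables $W_Y(x_j)$ have uniformly bounded densities and second moments, so $(L_j)$ is bounded in $L^4$. Thus $L_j\to L_0$ in $L^2$, and also $\overline L_n=n^{-1}\sum_{j=1}^nL_j\to L_0$ in $L^2$. By \eqref{eq:mean},
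\[
\big\|L_0-\E[\overline L_n\mid\Theta_Y(x_1),\dots,\Theta_Y(x_n)]\big\|_2\le\|L_0-\overline L_n\|_2+n^{-1/2}\longrightarrow0.
\]
So $L_0$ is an $L^2$ limit of functions of the phases.

(b) We claim that $\{W_\Phi(t,s)\}_{t\in J}$ spans an infinite-dimensional space for every nonempty open interval $J$. Take distinct $\lambda_1,\dots,\lambda_n$ in the support of $\mu_s$. The functions $e^{i\lambda_kt}$ are linearly independent on $J$, so the matrix $(e^{i\lambda_kt_j})$ is invertible for some $t_1,\dots,t_n\in J$. If $\sum_jc_jW_\Phi(t_j,s)=0$, then by \eqref{eq:spectral} the continuous function $\sum_jc_je^{it_j\lambda}$ vanishes on the support of $\mu_s$. Hence $c=0$, which proves the claim.

We can therefore choose $t_j\in I$ inductively so that $|t_j-t_0|<1/j$ and $W_\Phi(t_j,s)$ is outside the span of its predecessors. Part (a) gives the magnitude at $(t_0,s)$, and the phase there is observed.

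(c) Here $W_\Phi(t,s)=\sum_{k=1}^m\mu_s(\{\lambda_k\})^{1/2}\xi_ke^{i\lambda_kt}$ with a standard complex Gaussian vector $\xi$. All the phases, and the nonzero variable $|W_\Phi(t_0,s)|/|\xi|$, are functions of $\xi/|\xi|$. If the magnitude were determined, $|\xi|$ would be a function of $\xi/|\xi|$. This is impossible, because $|\xi|$ is nonconstant and independent of $\xi/|\xi|$.
\qed

\subsection{Proof of Corollary \ref{cor:PAC}}\label{pf:PAC}

(a) By Proposition \ref{prop:local}(b), $\mathcal F$ is generated by $W_\Phi(\cdot,s_1)$, up to null sets. Let $A=\{\lambda:\widehat\psi(s_1\lambda)\ne0\}$. Suppose that $g\in L^2(A,F)$ is orthogonal to $e^{it\lambda}\overline{\widehat\psi(s_1\lambda)}$ for all $t$. Then the finite measure $g(\lambda)\widehat\psi(s_1\lambda)F(d\lambda)$ has zero Fourier transform, so $g=0$. Hence $\mathcal F$ is generated by the integrals $\int_Ag\,dZ_F$ with $g\in L^2(A,F)$.

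Splitting \eqref{eq:spectral} over $A$ and its complement gives
\[
W_Y(t_0,s_2)=W_f(t_0,s_2)+\zeta_1+\zeta_2,
\]
where $\zeta_1$ is $\mathcal F$-measurable and $\zeta_2$ is independent of $\mathcal F$. Both are circular Gaussian, with variances $\alpha\sigma_{s_2}^2$ and $(1-\alpha)\sigma_{s_2}^2$. The conditional law of the magnitude is thus a point mass if $\alpha=1$, and a nondegenerate Rice law otherwise. If $\alpha=0$, then $\zeta_1=0$ and the magnitude is independent of $\mathcal F$. If $\alpha>0$, then
\[
\E[\,|W_Y(t_0,s_2)|^2\mid\mathcal F]=|W_f(t_0,s_2)+\zeta_1|^2+(1-\alpha)\sigma_{s_2}^2
\]
is not constant, so independence fails. For $f=0$, this conditional expectation has variance $\alpha^2\sigma_{s_2}^4$, while $|W_Y(t_0,s_2)|^2$ has variance $\sigma_{s_2}^4$.

(b) Now $A=(0,\infty)$. By the Cauchy--Schwarz inequality, the Fourier transform above is analytic in the strip $|\Im t|<\varepsilon/2$. If it vanishes on an interval $I$, it vanishes everywhere. So every $W_\Phi(t,s)$ lies in the closed span of $\{W_\Phi(t',s_1)\}_{t'\in I}$, and Proposition \ref{prop:local}(b) applies.
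\qed

\subsection{Proof of Proposition \ref{prop:jet}}\label{pf:jet}

Write $X=W_\Phi(\cdot,s)=re^{i\theta}$ near $t$, and evaluate all derivatives at $t$. The vector $\mathbf X=(X,X',\dots,X^{(n)})^\top$ is circular Gaussian with covariance $\Gamma^{(n)}$. By the Leibniz rule, $\mathbf X=B\mathbf r$ with $\mathbf r=(r,r',\dots,r^{(n)})^\top$. For $k\ge1$,
\[
X^{(k)}=e^{i\theta}\big(r^{(k)}+ir\theta^{(k)}\big)+\text{a function of the derivatives of order less than }k.
\]
So $(r,\theta,\dots,r^{(n)},\theta^{(n)})\mapsto\mathbf X$ is a bijection from $(0,\infty)\times[0,2\pi)\times\R^{2n}$ onto $(\C\setminus\{0\})\times\C^n$. Its Jacobian matrix is block triangular, with $n+1$ diagonal blocks of determinant $r$. Given $(\theta,\dots,\theta^{(n)})$, the density of $\mathbf r$ is therefore proportional to
\[
r^{n+1}\exp(-\mathbf r^\top M_n\mathbf r),\qquad M_n=\Re\big(B^*(\Gamma^{(n)})^{-1}B\big).
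\]
Integrating over $(r',\dots,r^{(n)})\in\R^n$ replaces the quadratic form by its Schur complement, which is $r^2/(M_n^{-1})_{00}$. The conditional density of $r$ is thus proportional to $r^{n+1}e^{-r^2/v_n}$. Hence $2r^2/v_n$ is conditionally $\chi^2_{n+2}$. This law does not depend on the conditioning, which proves independence.

It follows that $\frac{n+2}2v_n=\E[r^2\mid\theta,\dots,\theta^{(n)}]$. This nonnegative martingale converges almost surely. Its limit is $r^2$ because $\chi^2_{n+2}/(n+2)\to1$ in probability.
\qed

\subsection{Proof of Proposition \ref{prop:grid}}\label{pf:grid}

By Remark \ref{rem:CM}, we may take $f=0$. Steps 1--3 solve a linearized problem. Steps 4 and 5 show that the original problem has the same answer.

\subsubsection*{Step 1: Stationary subspaces and their dimension}
Let $\LL=\Z\times\{1,\dots,d\}$. For $x=(k,\ell)\in\LL$, put $X_x=W_\Phi(k\Delta,s_\ell)$, $r_x=|X_x|$ and $u_x=X_x/r_x$. We work on the product space carrying $X$, an independent copy $X'$, and independent uniform variables $(U_x)_{x\in\LL}$ on $[0,1]$. The time shift $\vartheta$ preserves this probability measure.

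Regard $\HH=\ell^2(\LL;\C)$ as a real Hilbert space with inner product $(g,h)=\Re\sum_xg_x\overline{h_x}$, and let $e_x$ be the coordinate vectors. A \emph{subspace} $E$ is a closed real subspace, and $\Pi_E$ is its orthogonal projection. For $S\subset\LL$, let $\HH_S$ consist of the sequences supported in $S$.

A unimodal function $q\ge0$ satisfies $\sum_mq(\lambda+m\omega)\le2\sup q+\omega^{-1}\int q$. So $G$ is bounded, by Assumption \ref{as:grid}(i). Under Fourier series, the matrix $\Gamma_{xy}=\E[X_x\overline{X_y}]$ acts as multiplication by $\omega G(\lambda)$, and hence defines a bounded operator on $\HH$. Put $T=\Gamma^{1/2}$ and $a_x=Te_x$. For $b\in\ell^1(\LL)$,
\begin{equation}\label{eq:Tb}
\E\Big|\sum_x\overline{b_x}X_x\Big|^2=\|Tb\|^2.
\end{equation}
By Assumption \ref{as:grid}(ii), $\ker T$ contains no nonzero finitely supported vector.

A random sequence, set, subspace or bounded real-linear operator is called \emph{stationary} if it is a measurable function of the sample point that commutes with $\vartheta$. Kernels, closed ranges, closed sums, countable intersections and polar decompositions are obtained from algebraic operations and strong limits, so they preserve stationarity. With $\mathcal B=\{e_{(0,\ell)},ie_{(0,\ell)}:1\le\ell\le d\}$, define
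\[
\dim E=\sum_{e\in\mathcal B}\E\|\Pi_Ee\|^2,\qquad \den S=\sum_{\ell=1}^d\mathbb P\big((0,\ell)\in S\big).
\]
This is the Murray--von Neumann dimension; see \cite[Chapter 1]{Luck}. The following properties are standard, and we include their short proofs.

\begin{Lemma}\label{lem:dim}
For stationary subspaces and a stationary bounded operator $A$, the following hold.
\begin{itemize}
\item[(i)] If $E\subset E'$, then $\dim E\le\dim E'$, with equality only if $E=E'$ almost surely.
\item[(ii)] $\dim E=\dim(E\cap\ker A)+\dim\overline{AE}$.
\item[(iii)] $\dim\overline{E+E'}\le\dim E+\dim E'$.
\item[(iv)] If, almost surely, every $v\in E$ is a limit of vectors $v_n\in E_n$, then $\dim E\le\liminf_n\dim E_n$.
\end{itemize}
\end{Lemma}

\begin{proof}
(i) The dimension is additive over orthogonal sums. A projection of dimension zero annihilates $\mathcal B$ and, by stationarity, all its shifts.

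(ii) Let $J$ be the partial isometry in the polar decomposition of $A\Pi_E$. It maps $E\ominus(E\cap\ker A)$ onto $\overline{AE}$. These spaces have the same dimension, since stationarity gives
\[
\sum_{e}\E\|Je\|^2=\sum_{e,e',k}\E(Je,\vartheta^ke')^2=\sum_{e,e',k}\E(J\vartheta^{-k}e,e')^2=\sum_{e'}\E\|J^*e'\|^2,
\]
where $e,e'\in\mathcal B$ and $k\in\Z$.

(iii) Use $\overline{E+E'}=E\oplus\overline{\Pi_{E^\perp}E'}$ and (ii).

(iv) For $v\in E$, we have $|(e,v)|\le\|v\|\liminf_n\|\Pi_{E_n}e\|$. So $\|\Pi_Ee\|\le\liminf_n\|\Pi_{E_n}e\|$, and Fatou's lemma applies.
\end{proof}

For $z\in(\C\setminus\{0\})^\LL$ and $S\subset\LL$, define
\[
C(z,S)=\{c\in\HH:\ c_x\in iz_x\R\text{ for all }x\notin S\},\qquad N(z,S)=\overline{TC(z,S)},
\]
and put
\[
N(z)=N(z,\emptyset),\qquad S(z)=\{x\in\LL:\ \C a_x\subset N(z)\}.
\]
A vector $h$ is orthogonal to $N(z)$ exactly when $(Th)_x\in z_x\R$ for all $x$, that is, when the perturbation $Th$ preserves the phases of $z$ to first order. The set $S(z)$ consists of the sites where all such perturbations vanish. Since finitely supported vectors are dense in $C(z,S)$,
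\begin{equation}\label{eq:iff}
N(z,S)=N(z)\quad\Longleftrightarrow\quad S\subset S(z).
\end{equation}

For stationary $z$ and $S$, we have $\dim C(z,S)=d+\den S$. If $S\subset S'$ are stationary, Lemma \ref{lem:dim}(ii) and (iii) therefore give
\begin{equation}\label{eq:add}
\dim N(z,S')\le\dim N(z,S)+\den(S'\setminus S).
\end{equation}
By Lemma \ref{lem:dim}(ii),
\begin{equation}\label{eq:nullity}
\dim N(X,S)=d+\den S-\dim\big(C(X,S)\cap\ker T\big).
\end{equation}
As $\HH_S\subset C(X,S)$, it follows that
\begin{equation}\label{eq:upper}
\dim N(X)\le\dim N(X,S)\le\mathcal D(S):=d+\den S-\dim(\HH_S\cap\ker T).
\end{equation}
The number $\mathcal D(S)$ depends only on the law of $S$. For $S=\Z\times P$, the projection onto $\HH_S\cap\ker T$ acts in the Fourier domain as the projection onto $\ker G_P(\lambda)$. Its dimension is thus $2(|P|-\rho(P))$, and
\begin{equation}\label{eq:DP}
\mathcal D(\Z\times P)=d+2\rho(P)-|P|.
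\end{equation}

\subsubsection*{Step 2: Equality in \eqref{eq:upper} for $S_0=S(X)$}
This step adapts an idea from \cite[Propositions 2.2.3 and 2.2.4]{DEPRY}, where constant rank forces invariance under coordinatewise multiplication. Here the rank is constant because a Gaussian perturbation preserves the law of the phases.

Put $X^n=X+X'/n$. The sequence $\widetilde X^n=(1+n^{-2})^{-1/2}X^n$ has the law of $X$, and $N(z)$ and $S(z)$ are unchanged when $z$ is multiplied by a positive constant. Hence $\dim N(X^n)=\dim N(X)$. Also, $\phi(\widetilde X^n)\to\phi(X)$ in $L^1$ for every bounded measurable $\phi$. This is clear for continuous functions of finitely many coordinates, and it follows in general by $L^1$ approximation, since the laws agree. Therefore $\den(S_0\setminus S(X^n))\to0$.

Let $N_n=N(X^n,S_0)$. By \eqref{eq:iff} and \eqref{eq:add},
\[
\dim N_n\le\dim N\big(X^n,S_0\cup S(X^n)\big)\le\dim N(X)+\den\big(S_0\setminus S(X^n)\big).
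\]
The limits of convergent sequences $v_n\in N_n$ form a closed subspace. It contains $\bigcap_nN_n$. It also contains each $iX_xa_x=\lim_niX^n_xa_x$, and hence $N(X)$. Applying Lemma \ref{lem:dim}(iv) and (i) to the closed sum of $N(X)$ and $\bigcap_nN_n$, we obtain
\begin{equation}\label{eq:cap}
\bigcap_nN_n\subset N(X)\qquad\text{almost surely.}
\end{equation}

Let $\Sigma=C(X,S_0)\cap\ker T$. For $\eta>0$, let $\Sigma_\eta$ consist of those $c\in\Sigma$ that vanish on $\{x:r_x<\eta\}$. We claim that
\begin{equation}\label{eq:claim}
\Sigma_\eta\subset\HH_{S_0}\qquad\text{almost surely.}
\end{equation}
By Fubini's theorem, it suffices to fix a value of $X$ for which \eqref{eq:cap} holds for almost every $X'$.

Take $c\in\Sigma_\eta$. Write $c_x=i\gamma_xX_x$ for $x\notin S_0$, and put $\gamma_x=0$ on $S_0$. Then $\gamma$ is real and $|\gamma_x|\le|c_x|/\eta$. So $c'=(i\gamma_xX'_x)_x$ lies in $\HH$ for almost every $X'$. Since $c+c'/n\in C(X^n,S_0)$ and $Tc=0$,
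\[
Tc'=nT(c+c'/n)\in N_n\qquad\text{for all }n.
\]
By \eqref{eq:cap}, $Tc'\in N(X)$ for almost every $X'$.

Now take $h\in N(X)^\perp=N(X,S_0)^\perp$. Then $Th\perp C(X,S_0)$, so $(Th)_x=w_xX_x$ with $w$ real and $w=0$ on $S_0$. Put $\widetilde w_x=w_x1_{\{r_x\ge\eta\}}$. Then $\widetilde w\in\ell^2$, and the coordinatewise product $wc=\widetilde wc$ lies in $\ell^1$. For almost every $X'$,
\[
0=(Tc',h)=\Re\sum_xi\gamma_xX'_xw_x\overline{X_x}=-\Re\sum_x\overline{w_xc_x}\,X'_x.
\]
By \eqref{eq:Tb} and circular symmetry, the right side has variance $\frac12\|T(wc)\|^2$. So $T(wc)=0$, and therefore $\widetilde wc\in\Sigma_\eta$.

Thus $\Sigma_\eta$ is invariant under multiplication by $\widetilde w$, and hence by every real polynomial in $\widetilde w$. Since $\widetilde w$ tends to zero at infinity, each nonzero value $\tau$ of $\widetilde w$ is isolated and is taken finitely often. So $1_{\{\widetilde w=\tau\}}$ is a uniform limit of such polynomials, and $1_{\{\widetilde w=\tau\}}c$ is a finitely supported element of $\ker T$. It must vanish. Hence $wc=0$, that is, $c_x(Th)_x=0$ for all $x$. For each $x\notin S_0$, some $h\in N(X)^\perp$ has $(Th)_x\ne0$, so $c_x=0$. This proves \eqref{eq:claim}.

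Apply Lemma \ref{lem:dim}(ii) to $\Sigma$ and the operator of restriction to $\{x:r_x<\eta\}$. With \eqref{eq:claim}, this gives
\[
\dim\Sigma\le\dim(\HH_{S_0}\cap\ker T)+2\den\{x:r_x<\eta\}.
\]
Let $\eta\to0$, and use \eqref{eq:iff}, \eqref{eq:nullity} and \eqref{eq:upper}. We obtain
\begin{equation}\label{eq:equality}
\dim N(X)=\mathcal D(S(X)).
\end{equation}

\subsubsection*{Step 3: Identification of $S(X)$}
The set $S(X')$ has the same law as $S(X)$, so $\mathcal D(S(X'))=\dim N(X)$. By \eqref{eq:upper}, Lemma \ref{lem:dim}(i) and \eqref{eq:iff}, we get $S(X')\subset S(X)$ almost surely. These two sets are independent, so
\[
\mathbb P(x\in S(X))\,\mathbb P(x\notin S(X))=0\qquad\text{for every }x.
\]
By stationarity, $S(X)=\Z\times P^*$ almost surely for a deterministic set $P^*$.

By \eqref{eq:upper}, \eqref{eq:DP} and \eqref{eq:equality}, $P^*$ minimizes $2\rho(P)-|P|$. If $P$ is any minimizer, equality holds in \eqref{eq:upper} for $S=\Z\times P$. Then Lemma \ref{lem:dim}(i) and \eqref{eq:iff} give $P\subset P^*$.

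\subsubsection*{Step 4: The scales in $P^*$ are determined}
For a finite set $\Lambda\subset\LL$, let $u_\Lambda=(u_y)_{y\in\Lambda}$, and let $D$ and $M$ be the corresponding matrices in \eqref{eq:cond}. For $v\in\R^\Lambda$,
\begin{equation}\label{eq:dual}
v^\top Mv=(Dv)^*\Gamma_\Lambda^{-1}Dv=\sup_{0\ne b\in\HH_\Lambda}\frac{(Dv,b)^2}{\|Tb\|^2}.
\end{equation}
Let $x\in\Lambda$ and $c\in C(X,\emptyset)\cap\HH_\Lambda$. Since $(Dv,u_xe_x-c)=v_x$, \eqref{eq:dual} gives
\[
(M^{-1})_{xx}=\sup_{v\ne0}\frac{v_x^2}{v^\top Mv}\le\|u_xa_x-Tc\|^2.
\]
By the second inequality in \eqref{eq:cov},
\[
\E\Var(r_x\mid u_\LL)\le\E\Var(r_x\mid u_\Lambda)\le\tfrac12\,\E\inf_{c\in C(X,\emptyset)\cap\HH_\Lambda}\|u_xa_x-Tc\|^2.
\]
As $\Lambda\uparrow\LL$, the infimum is bounded by $\|a_x\|^2$ and decreases to the squared distance from $u_xa_x$ to $N(X)$. This distance is zero when $x\in\Z\times P^*$. So $r_x$ is determined for such $x$.

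\subsubsection*{Step 5: The other scales are not determined}
Let $\ell\notin P^*$ and $o=(0,\ell)$. We use a Cram\'er--Rao bound. The density \eqref{eq:cond} has infinite Fisher information, because it vanishes only to first order at $r_y=0$. To remove this difficulty, we also reveal the magnitudes on the random set
\[
R_\eta=\Big\{y\in\LL:\ U_y>\frac{r_y}{r_y+\eta}\Big\}.
\]
Since $\den R_\eta\to0$ as $\eta\to0$, \eqref{eq:add} and Lemma \ref{lem:dim}(i) give $\bigcap_mN(X,R_{1/m})=N(X)$ almost surely. Moreover, $u_oa_o\notin N(X)$ almost surely, because $iu_oa_o\in N(X)$ and $o\notin S(X)$. So we can fix $\eta>0$ such that
\[
\kappa:=\E\|\Pi(u_oa_o)\|^2>0,
\]
where $R=R_\eta$ and $\Pi$ is the projection onto $N(X,R)^\perp$.

Put $h_x=\Pi(u_xa_x)$ and $K_{xy}=(h_x,h_y)=K_{yx}$. We have $Th_x\perp C(X,R)$ and $(Th_x,u_ye_y)=K_{xy}$. Hence $(Th_x)_y=u_yK_{xy}$, and $K_{xy}=0$ for $y\in R$. It follows that
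\begin{equation}\label{eq:K}
\sum_yK_{xy}^2=\|Th_x\|^2\le\|\Gamma\|^2.
\end{equation}
For $v=(K_{xy})_{y\in\Lambda}$ and $b\in\HH_\Lambda$, we have $(Dv,b)=(h_x,Tb)$. So \eqref{eq:dual} gives
\begin{equation}\label{eq:KM}
v^\top Mv\le K_{xx}.
\end{equation}

Let $\mathcal G$ be generated by $u_\Lambda$, the set $R\cap\Lambda$, and the magnitudes on $R\cap\Lambda$. By \eqref{eq:cond}, the conditional density of $(r_y)_{y\in\Lambda\setminus R}$ given $\mathcal G$ is
\[
e^{-V}\ \propto\ e^{-r^\top Mr}\prod_{y\in\Lambda\setminus R}\frac{r_y^2}{r_y+\eta}.
\]
This density and its gradient vanish on the boundary of the orthant. Let $x\in\Lambda$, and let $v\in\R^\Lambda$ vanish on $R$. Integration by parts gives $\E[\partial_vV\mid\mathcal G]=0$, $\E[r_x\partial_vV\mid\mathcal G]=v_x$, and
\[
\E[(\partial_vV)^2\mid\mathcal G]=\E[\partial_v^2V\mid\mathcal G]\le2v^\top Mv+2\sum_{y\in\Lambda}v_y^2q_y,
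\]
where $q_y=\E[1_{\{y\notin R\}}r_y^{-2}\mid\mathcal G]$. Expanding $\Var(r_x-\partial_vV\mid\mathcal G)\ge0$, we get
\begin{equation}\label{eq:CR}
\Var(r_x\mid\mathcal G)\ge2v_x-2v^\top Mv-2\sum_{y\in\Lambda}v_y^2q_y.
\end{equation}
Almost surely, \eqref{eq:CR} holds for all such $v$ at once. We may therefore substitute $v_y=\varepsilon K_{xy}$, although this vector is not $\mathcal G$-measurable.

Take $\Lambda=\{1,\dots,n\}\times\{1,\dots,d\}$. For $y=(k,j)$, we have $\E q_y\le\eta^{-1}\E r_y^{-1}=\sqrt\pi/(\eta\sigma_{s_j})$. Sum \eqref{eq:CR} over $x=(k,\ell)$ with $1\le k\le n$, use \eqref{eq:K}, \eqref{eq:KM} and the symmetry of $K$, and take expectations. Since $u_\Lambda$ is $\mathcal G$-measurable,
\[
\frac1n\sum_{k=1}^n\E\Var(r_{(k,\ell)}\mid u_\Lambda)\ \ge\ 2\varepsilon(1-\varepsilon)\kappa-\frac{2\sqrt\pi\,\varepsilon^2\|\Gamma\|^2}{\eta}\sum_{j=1}^d\frac1{\sigma_{s_j}}.
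\]
For small $\varepsilon>0$, the right side is a constant $\kappa'>0$ that does not depend on $n$.

Let $\mathcal E_m$ be the expected conditional variance of $r_o$ given the grid phases with time index in $[-m,m]$. By stationarity, all but at most $2m$ terms of the sum on the left are at most $\mathcal E_m$. The other terms are at most $\sigma_{s_\ell}^2$. Letting $n\to\infty$ gives $\mathcal E_m\ge\kappa'$ for every $m$. By martingale convergence, $\E\Var(r_o\mid u_\LL)\ge\kappa'>0$. So $r_o$ is not determined, and by stationarity neither is any $r_{(k,\ell)}$.

Finally, all magnitudes are determined exactly when $\{1,\dots,d\}$ is a minimizer, which is the last assertion of the proposition.
\qed

\subsection{Proof of Corollary \ref{cor:Nyquist}}\label{pf:Nyquist}

A finite linear relation among the grid values of $W_\Phi$ means that $\sum_\ell p_\ell g_\ell=0$ almost everywhere, where the $p_\ell$ are $\omega$-periodic trigonometric polynomials.

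(a) A nonzero trigonometric polynomial vanishes only on a null set, so Assumption \ref{as:grid}(ii) holds. The number $\omega\rho(\{1\})$ is the measure of the reduced set, and $P^*=\{1\}$ exactly when $2\rho(\{1\})\le1$.

(b) A relation gives $\sum_\ell\widetilde p_\ell(\lambda)e^{-(s_\ell\lambda)^{\beta_2}}=0$ on an interval, where $\widetilde p_\ell$ is a nonzero constant multiple of $p_\ell$. By analyticity, this holds on $(0,\infty)$. Suppose that $s_\ell$ is the smallest scale with $p_\ell\not\equiv0$. Multiplying by $e^{(s_\ell\lambda)^{\beta_2}}$ shows that $p_\ell(\lambda)\to0$ as $\lambda\to\infty$, which contradicts periodicity. So Assumption \ref{as:grid}(ii) holds.

Let $J$ be the given interval. Let $n(\lambda)$ be the number of points of $\lambda+\omega\Z$ in $J$, and put $\nu=\Omega/\omega$. A nontrivial real exponential sum with $p$ distinct exponents has at most $p-1$ real zeros. Hence every square submatrix of $\big(g_\ell(\lambda+m\omega)\big)_{\ell,m}$, with $\lambda+m\omega\in J$, is invertible. Therefore
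\[
\rank G_P(\lambda)=\min(|P|,n(\lambda)).
\]
If $\nu<\infty$, then $n(\lambda)\in\{\lfloor\nu\rfloor,\lceil\nu\rceil\}$ almost everywhere, with mean $\nu$. If $\nu=\infty$, then $n(\lambda)=\infty$. In both cases $\rho(P)=\min(|P|,\nu)$, and so
\[
2\rho(P)-|P|=\min(|P|,\,2\nu-|P|).
\]
Thus $P^*=\emptyset$ if $d<2\nu$, and $P^*=\{1,\dots,d\}$ if $d\ge2\nu$. The latter condition is $d/\Delta\ge\Omega/\pi$.

In that case, all grid coefficients are determined, and $d\ge n(\lambda)$ almost everywhere. Suppose that $h\in L^2(J)$ is orthogonal to every $e^{ik\Delta\lambda}g_\ell(\lambda)$. Then
\[
\sum_mh(\lambda+m\omega)\overline{g_\ell(\lambda+m\omega)}=0
\]
for every $\ell$ and almost every $\lambda$. This system has rank $n(\lambda)$, so $h=0$. By \eqref{eq:spectral}, every $W_\Phi(t,s)$ lies in the closed span of the grid coefficients of $W_\Phi$. Hence every $W_Y(t,s)$ is determined.
\qed

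\begin{thebibliography}{99}

\bibitem{LO} J. M. Lilly and S. C. Olhede, ``On the analytic wavelet transform,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, 2010.

\bibitem{Mallat} S. Mallat, ``Group invariant scattering,'' \emph{Comm. Pure Appl. Math.}, vol. 65, 2012.

\bibitem{DLW} I. Daubechies, J. Lu, and H.-T. Wu, ``Synchrosqueezed wavelet transforms: An empirical mode decomposition-like tool,'' \emph{Appl. Comput. Harmon. Anal.}, vol. 30, 2011.

\bibitem{Tort} A. B. L. Tort, R. Komorowski, H. Eichenbaum, and N. Kopell, ``Measuring phase-amplitude coupling between neuronal oscillations of different frequencies,'' \emph{J. Neurophysiol.}, vol. 104, 2010.

\bibitem{LSW} G.-R. Liu, Y.-C. Sheu, and H.-T. Wu, ``On random fields associated with analytic wavelet transform,'' arXiv:2508.10495, 2025.

\bibitem{HKPA} N. Holighaus, G. Koliander, Z. Pr\r{u}\v{s}a, and L. D. Abreu, ``Characterization of analytic wavelet transforms and a new phaseless reconstruction algorithm,'' \emph{IEEE Trans. Signal Process.}, vol. 67, 2019.

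\bibitem{HLO} M. H. Hayes, J. S. Lim, and A. V. Oppenheim, ``Signal reconstruction from phase or magnitude,'' \emph{IEEE Trans. Acoust., Speech, Signal Process.}, vol. 28, 1980.

\bibitem{CN} J. Chen and M. K. Ng, ``Signal reconstruction from phase-only measurements: Uniqueness condition, minimal measurement number and beyond,'' arXiv:2109.04365.

\bibitem{DEPRY} J. Draisma, S. Eggleston, R. Pendavingh, J. Rau, and C. H. Yuen, ``The amoeba dimension of a linear space,'' arXiv:2303.13143.

\bibitem{RY} D. Revuz and M. Yor, \emph{Continuous Martingales and Brownian Motion}, 3rd ed. Springer, 1999.

\bibitem{GP} S. Ghosh and Y. Peres, ``Rigidity and tolerance in point processes: Gaussian zeros and Ginibre eigenvalues,'' \emph{Duke Math. J.}, vol. 166, 2017.

\bibitem{MW} S. Mallat and I. Waldspurger, ``Phase retrieval for the Cauchy wavelet transform,'' \emph{J. Fourier Anal. Appl.}, vol. 21, 2015.

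\bibitem{Bog} V. I. Bogachev, \emph{Gaussian Measures}. American Mathematical Society, 1998.

\bibitem{Rice48} S. O. Rice, ``Statistical properties of a sine wave plus random noise,'' \emph{Bell Syst. Tech. J.}, vol. 27, 1948.

\bibitem{Rice45} S. O. Rice, ``Mathematical analysis of random noise,'' \emph{Bell Syst. Tech. J.}, vol. 24, 1945.

\bibitem{GK} B. C. Geiger and T. Koch, ``On the information dimension of stochastic processes,'' arXiv:1702.00645.

\bibitem{Oxley} J. Oxley, \emph{Matroid Theory}, 2nd ed. Oxford University Press, 2011.

\bibitem{BL} H. J. Brascamp and E. H. Lieb, ``On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation,'' \emph{J. Funct. Anal.}, vol. 22, 1976.

\bibitem{BoLe} S. G. Bobkov and M. Ledoux, ``From Brunn--Minkowski to Brascamp--Lieb and to logarithmic Sobolev inequalities,'' \emph{Geom. Funct. Anal.}, vol. 10, 2000.

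\bibitem{Luck} W. L\"uck, \emph{$L^2$-Invariants: Theory and Applications to Geometry and $K$-Theory}. Springer, 2002.

\end{thebibliography}

\end{document}
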